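\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{S_{\rm c}}

\begin{document}

\title{Safe Multi-Agent Policy Iteration with Near-Optimal, Discount-Free Convergence to Generalized Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In safe cooperative multi-agent reinforcement learning (MARL), a team maximizes a common reward while obeying a constraint at every state it visits. Li and Azizan proved that multi-agent dual policy iteration converges to a generalized Nash equilibrium (GNE) of such a game. Their theorem gives no rate and requires finitely many states, and we show that their scheme can fail on a countable state space. We propose lazy multi-agent policy iteration, which changes the policy only where the available gain exceeds an adaptive threshold. On any measurable state space, with deterministic or stochastic dynamics, its equilibrium gap tends to zero at every state. After $O(\varepsilon^{-1}\log(1/\delta))$ sweeps' worth of model queries, the gap is at most $\varepsilon$ outside a set of measure $\delta$. With $N$ states, $n$ agents and $C$ actions per agent, $O(nCN\log N/\varepsilon)$ queries give a policy that is an $\varepsilon$-GNE from every state, with exact safety on a set that no agent can enlarge. For deterministic dynamics with $R$ reward values, the same algorithm reaches an exact GNE in $O(nCRN^2)$ queries. No bound depends on the discount factors. Lower bounds for randomized algorithms show that the first finite-state bound is optimal up to the logarithm and the second up to a constant.
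\end{abstract}

\section{Introduction}

Cooperative MARL studies teams of agents that share an environment and an objective. With $n$ agents and $C$ actions each, there are $C^n$ joint actions. Scalable methods therefore examine only the $O(nC)$ joint actions obtained by changing the action of one agent, and they aim for person-by-person optimality \cite{bertsekas}.

Safety makes this harder. A constraint imposed at every time step couples the agents' admissible actions, and from some states it cannot be met at all. Li and Azizan \cite{li} handle both difficulties by computing a controlled invariant set (CIS) together with the task policy. Their objective is two-fold: reward inside the CIS, and a discounted safety value outside it. Their main theorem states that, for finite state and action spaces, multi-agent dual policy iteration converges to a GNE for this objective.

That theorem leaves three questions open. First, each iteration is cheap, but the total cost is not bounded. Second, systems with state constraints usually have infinitely many states, and finiteness is essential to their scheme (Proposition~\ref{prop:fail}). Third, the least cost at which any method can reach such an equilibrium is unknown.

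Standard arguments give only partial answers. Because the initial state of a safety-critical system is rarely known in advance, we want the equilibrium property from every state, as in the proofs of \cite{li}. For $N$ states and values normalized to $[0,1]$, best-response ascent on the sum of the state values achieves accuracy $\varepsilon$ with $O(nCN^2/\varepsilon)$ model queries. Without constraints, one-step improvement with tolerance $(1-\gamma)\varepsilon$ uses $O(nCN/((1-\gamma)\varepsilon))$ queries. One bound is quadratic in $N$, and the other diverges as the discount factor $\gamma$ tends to one.

We remove both losses. A state needs new queries only when its action changes, so we change actions only where enough value is gained to pay for them. Our contributions are the following.
\begin{itemize}
\item We prove that the equilibrium gap of lazy multi-agent policy iteration vanishes at every state of an arbitrary measurable space, and that its distribution has an exponential tail at scale inverse to the work performed (Theorem~\ref{thm:general}). We assume no continuity, Slater condition or safe initial policy. For deterministic dynamics we also obtain exact limiting equilibria, and convergence of the gap for arbitrary action sets.
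\item For finite games, the algorithm terminates at a policy satisfying all conclusions of \cite[Theorems 1 and 2]{li}. It finds an $\varepsilon$-GNE from every state in $O(nCN\log N/\varepsilon)$ queries. For deterministic dynamics with $R$ reward values, it terminates within $O(nCRN^2)$ queries (Theorem~\ref{thm:finite}).
\item We prove lower bounds of $\Omega(nCN/\varepsilon)$ and $\Omega(nCRN^2)$ for these two tasks, for $1/\varepsilon$ and $RN$ ranging from linear to exponential in $n$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\textbf{Safe MARL} with state-wise constraints is the subject of \cite{li}, the closest earlier work. We take from it the model, the two-fold objective and the form of the safety value, which builds on \cite{fisac}. The worst-case safety value for stochastic dynamics is suggested in a remark of \cite{li}. Alatur et al.\ \cite{alatur} and Jordan et al.\ \cite{jordan} give finite-time guarantees for constrained Markov potential games. They constrain expected costs, assume a feasible initial policy, and measure the gap from a fixed initial distribution. McMahan \cite{mcmahan} computes subgame-perfect correlated equilibria under anytime constraints, at a cost that grows with the number of joint actions.

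\textbf{Convergence rates} of order $1/\varepsilon$ best responses are known for Markov potential games with a fixed initial distribution \cite{song,alatur}. Policy gradient bounds, such as those of Ding et al.\ \cite{ding}, depend on the discount factor and on a distribution mismatch coefficient. Like these works, we charge progress to a bounded potential. What is new is the exponential tail, which extends the guarantee to all states for a logarithmic factor. For exact convergence, note that with one agent and no constraint the scheme of \cite{li} is Howard's policy iteration. Zhong and Ye \cite{zhong} show that this can take exponentially many iterations even for deterministic dynamics.

\textbf{Proof techniques} in this paper draw on three sources. Following the better of two policies at each state is the policy switching of Chang et al.\ \cite{chang}. Lemma~\ref{lem:switch} adds a threshold and hard constraints. Our choice of threshold adapts region growing from graph decomposition \cite{awerbuch,leighton}. The lower bounds use the hidden random paths of Aldous \cite{aldous} and Aaronson \cite{aaronson}, with a clock as in Zhang \cite{zhang}. Those works already imply that exact equilibria with unrestricted rewards need exponentially many queries. Our analysis determines the dependence on $nC$, $N$ and the number of values.

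\section{Lazy Multi-Agent Policy Iteration}
\label{sec:main}

This section gives the setting, the algorithm and its guarantees. The state space need not be finite.

\begin{definition}[state-wise-constrained cooperative Markov game]
The game has $n$ agents, a measurable state space $\X$, finite action sets $\U_i$ with product $\U$, and a transition kernel $P(\cdot|x,u)$. It has a measurable reward $r:\X\times\U\to[0,1]$, a measurable constraint function $h:\X\to[-1,1]$, discount factors $\gamma,\gamma_h\in(0,1)$, and an initial distribution $d$. The dynamics are \emph{deterministic} if $P(\cdot|x,u)$ is the point mass at $f(x,u)$ for a measurable map $f$.
\end{definition}

The ranges of $r$ and $h$ are normalizations of bounded data. A \emph{policy} is a measurable map $\pi=(\pi_1,\dots,\pi_n):\X\to\U$. A \emph{strategy} $\tau$ may also use the history and randomization. Let $\B(u)$ be the set of joint actions that differ from $u$ in at most one coordinate. Its size is
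\[
D=1+\sum_{i=1}^n(|\U_i|-1).
\]

A \emph{query} at $(x,u)$ returns $r(x,u)$ and $P(\cdot|x,u)$. The remaining data are known. A \emph{sweep} consists of $D$ queries at every state, which is the cost of one improvement step in \cite{li}. We store the answers in a \emph{library} $\A$, that is, a family of nonempty sets $\A(x)\subseteq\U$ for which every set $\{x:u\in\A(x)\}$ is measurable. A strategy \emph{acts in} $\A$ if it always chooses $u_t\in\A(x_t)$.

We first identify the largest CIS that a library supports. We then express the two-fold objective by a single function, and finally describe how the library grows.

\subsection{Identification of Controlled Invariant Set}

\begin{definition}[values and controlled invariant set]
For the trajectory generated by $\tau$ from $x_0=x$, let
\begin{align*}
V^\tau(x)&=(1-\gamma)\,\E\sum_{t\ge0}\gamma^t r(x_t,u_t)\in[0,1],\\
V_h^\tau(x)&=\essinf\ \inf_{t\ge0}\gamma_h^{t+1}h(x_t)\in[-1,0].
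\end{align*}
We call $\tau$ \emph{safe from} $x$ if $V_h^\tau(x)=0$. Equivalently, $h(x_t)\ge0$ for all $t$ almost surely. The CIS of a policy $\pi$ is $\Sc^\pi=\{x:V_h^\pi(x)=0\}$.
\end{definition}

For bounded measurable functions, define
\begin{align*}
(\T^uV)(x)&=(1-\gamma)r(x,u)+\gamma\int V(x')P(dx'|x,u),\\
(\T_h^uW)(x)&=\gamma_h\min\Big\{h(x),\essinf_{x'\sim P(\cdot|x,u)}W(x')\Big\}.
\end{align*}
The essential infimum is measurable in $x$, because it is at least $c$ exactly when $P(\{W<c\}|x,u)=0$. Both operators are monotone contractions in the supremum norm. Lowering the argument by a constant $c\ge0$ lowers the result by at most $c$.

\begin{lemma}[safety value of a library]
\label{lem:safe}
Let $W$ be the unique bounded measurable solution of
\begin{equation}
\label{eq:safe}
W(x)=\max_{u\in\A(x)}(\T_h^uW)(x).
\end{equation}
Every strategy $\tau$ acting in $\A$ satisfies $V_h^\tau\le W$, with equality for a policy that attains the maximum everywhere. If $\tau$ acts in $\A$ and is safe from $x$, then $W(x_t)=0$ for all $t$ almost surely.
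\end{lemma}

\begin{proof}
The right side of \eqref{eq:safe} is a contraction that preserves the range $[-1,0]$, so $-1\le W\le0$. Put
\[
Y_t=\min\{\gamma_hh(x_0),\dots,\gamma_h^th(x_{t-1}),\gamma_h^tW(x_t)\}
\]
and $e_t=\essinf Y_t$. Condition on the history through $(x_t,u_t)$. The essential infimum of $Y_{t+1}$ is then obtained from $Y_t$ by replacing $W(x_t)$ with $(\T_h^{u_t}W)(x_t)\le W(x_t)$. Hence $e_{t+1}\le e_t$, with equality for a maximizing policy.

We have $e_0=W(x)$. Also $Y_t$ is within $2\gamma_h^t$ of $\inf_s\gamma_h^{s+1}h(x_s)$, so $e_t\to V_h^\tau(x)$. This proves the first claim. If $V_h^\tau(x)=0$, then $e_t\ge0$ for all $t$, and so $W(x_t)=0$ almost surely.
\end{proof}

Taking $\A(x)=\{\pi(x)\}$ gives the self-consistency condition $V_h^\pi(x)=(\T_h^{\pi(x)}V_h^\pi)(x)$. In particular, $h(x)\ge0$ and $P(\Sc^\pi|x,\pi(x))=1$ for every $x\in\Sc^\pi$.

\subsection{Constrained Optimization Problem Formulation}

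Given a safety policy with CIS $S$, the problem posed in \cite{li} is, up to the normalization of $V$,
\begin{equation}
\label{eq:problem}
\begin{gathered}
\max_\pi\ J_S(\pi)=\E_{d}\big[V^\pi\mathbf 1_S+V_h^\pi\mathbf 1_{\X\setminus S}\big]\\
\text{s.t.}\quad P(S|x,\pi(x))=1\quad\text{for all }x\in S.
\end{gathered}
\end{equation}
Theorems 1 and 2 of \cite{li} make three assertions about the limit policies. No agent can unilaterally improve the safety value of the safety policy. No feasible unilateral change of the task policy improves its reward on $S$. No such change improves $J_S$. We use one policy in both roles and measure all three conditions at once.

\begin{definition}[two-fold value and equilibrium gap]
Let
\[
\Phi^\tau(x)=\begin{cases}1+V^\tau(x)&\text{if $\tau$ is safe from $x$},\\ V_h^\tau(x)&\text{otherwise}.\end{cases}
\]
A \emph{deviation} from a policy $\pi$ is a strategy acting in the library $\B(\pi(\cdot))$. The \emph{gap} of $\pi$ at $x$ is
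\[
G^\pi(x)=\min\Big\{1,\ \sup_{\text{deviations }\tau}\Phi^\tau(x)-\Phi^\pi(x)\Big\}.
\]
For $\varepsilon\in[0,1)$, we call $\pi$ an \emph{$\varepsilon$-GNE from $x$} if $G^\pi(x)\le\varepsilon$, and an \emph{exact GNE} if $G^\pi\equiv0$.
\end{definition}

Note that $\Phi^\tau$ takes values in $[-1,0)\cup[1,2]$. Deviations include all unilateral changes of policy. They also allow a different agent to deviate at each time step.

\begin{lemma}[best policy of a library]
\label{lem:plan}
Let $W$ solve \eqref{eq:safe}, let $S=\{W=0\}$, and let $V$ be the bounded measurable solution on $S$ of
\begin{equation}
\label{eq:task}
V(x)=\max_{u\in\A(x):\,P(S|x,u)=1}(\T^uV)(x).
\end{equation}
There is a policy $\sigma$ acting in $\A$ with $V_h^\sigma=W$ on $\X$ and $V^\sigma=V$ on $S$. It satisfies $\Phi^\sigma\ge\Phi^\tau$ for every strategy $\tau$ acting in $\A$.
\end{lemma}

\begin{proof}
For $x\in S$, the actions admitted in \eqref{eq:task} are exactly the maximizers in \eqref{eq:safe}. Thus \eqref{eq:task} is a well-defined contraction equation. Fix an order on $\U$. Let $\sigma$ choose the first maximizer of \eqref{eq:task} on $S$ and the first maximizer of \eqref{eq:safe} elsewhere. Then $\sigma$ is measurable, $V_h^\sigma=W$ by Lemma~\ref{lem:safe}, and $V^\sigma=V$ on $S$.

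If $\tau$ is unsafe from $x$, then $\Phi^\tau(x)\le W(x)\le\Phi^\sigma(x)$. If $\tau$ is safe from $x$, it stays in $S$ by Lemma~\ref{lem:safe}. It then almost surely uses only actions admitted in \eqref{eq:task}, and iterating that equation gives $V^\tau(x)\le V(x)$.
\end{proof}

We call a policy in $\A$ with these values \emph{optimal for} $\A$. The lemma also shows that $G^\pi$ is measurable.

\begin{proposition}
\label{prop:meaning}
Let $\tau$ be a deviation from $\pi$, and let $S=\Sc^\pi$.
\begin{enumerate}
\item[(a)] If $x\notin S$ and $G^\pi(x)<1$, then $\tau$ is unsafe from $x$.
\item[(b)] $V_h^\tau\le V_h^\pi+G^\pi$ on $\X$. If $x\in S$ and $\tau$ is safe from $x$, then $V^\tau(x)\le V^\pi(x)+G^\pi(x)$.
\item[(c)] If $\tau$ is a policy feasible for \eqref{eq:problem}, then $J_S(\tau)\le J_S(\pi)+\E_dG^\pi$.
\end{enumerate}
Hence an exact GNE, used as both safety policy and task policy, satisfies the three assertions of \cite{li}.
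\end{proposition}

\begin{proof}
A safe deviation from $x\notin S$ would raise $\Phi$ by more than one, which gives (a). Part (b) follows from $V_h=\min\{\Phi,0\}$ and the fact that two values of $V_h$, or of $V$, differ by at most one. A feasible policy is safe from every state of $S$, so integrating (b) gives (c).
\end{proof}

\subsection{Iteration Scheme}

Replacing $\pi$ by the best policy of the library may change the action at every state, and so require a full sweep, while gaining little at most states. The next lemma shows that all changes with gain at most $\theta$ can be skipped. The total loss is at most $\theta$: it does not accumulate along trajectories, and no safe state is lost.

\begin{lemma}[threshold switching]
\label{lem:switch}
Let $\pi,\sigma$ be policies and let $\theta\in[0,1)$. Let $\pi'$ equal $\sigma$ on $\{\Phi^\sigma-\Phi^\pi>\theta\}$ and $\pi$ elsewhere. Then $\Sc^{\pi'}\supseteq\Sc^\pi\cup\Sc^\sigma$ and
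\[
\Phi^{\pi'}\ge\Psi:=\max\{\Phi^\pi,\Phi^\sigma-\theta\}.
\]
\end{lemma}

\begin{proof}
For a given $x$, write $(\rho,c)=(\sigma,\theta)$ if $\Phi^\sigma(x)-\Phi^\pi(x)>\theta$, and $(\rho,c)=(\pi,0)$ otherwise. Then $\pi'(x)=\rho(x)$. Moreover $\Psi\ge\Phi^\rho-c$ everywhere, with equality at $x$.

Let $S=\Sc^\pi\cup\Sc^\sigma$ and $x\in S$. If only one of the two policies is safe from $x$, its two-fold value is larger by more than $1>\theta$, so it is the one selected. Thus $x\in\Sc^\rho$ in every case, and the next state lies in $\Sc^\rho\subseteq S$ almost surely. Since $h\ge0$ on $S$, we obtain $S\subseteq\Sc^{\pi'}$.

For $x\in S$, the bound $V^\rho-c\le\Psi-1$ on $\Sc^\rho$ gives
\[
\Psi(x)-1=(\T^{\rho(x)}V^\rho)(x)-c\le(\T^{\pi'(x)}(\Psi-1))(x).
\]
Iterating on the invariant set $S$ yields $\Psi\le1+V^{\pi'}=\Phi^{\pi'}$ there.

Now let $\Psi_h$ equal $0$ on $S$ and $\Psi$ off $S$. Then $\Psi_h\ge\max\{V_h^\pi,V_h^\sigma-\theta\}$ everywhere. For $x\notin S$,
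\[
\Psi_h(x)=(\T_h^{\rho(x)}V_h^\rho)(x)-c\le(\T_h^{\pi'(x)}\Psi_h)(x).
\]
For $x\in S$, both $\Psi_h(x)$ and $(\T_h^{\pi'(x)}\Psi_h)(x)$ are zero. Iterating gives $\Psi_h\le V_h^{\pi'}\le\Phi^{\pi'}$, which proves the claim off $S$.
\end{proof}

Algorithm~\ref{alg} chooses $\theta$ from the distribution of the gains under a reference probability measure $\mu$. If this distribution has a heavy tail, some threshold gives a large gain per switched state. Otherwise the current policy is recorded as a \emph{checkpoint} $\hat\pi_T$, and the accuracy level $T$ is doubled. If the algorithm stops, its last policy serves as all later iterates and checkpoints, at no further cost.

\begin{algorithm}[t]
\caption{Lazy multi-agent policy iteration}
\label{alg}
\KwIn{any policy $\pi_0$, probability measure $\mu$, integer $L\ge1$.}
Set $T\leftarrow1$. Query $\A_0(x)=\B(\pi_0(x))$ for all $x$.

\For{$k=0,1,2,\dots$}{
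\tcp{Planning on stored data}
Compute $\sigma_k$ optimal for $\A_k$, and $\Delta_k=\min\{1,\Phi^{\sigma_k}-\Phi^{\pi_k}\}$.

Stop if $\Delta_k\equiv0$.

\tcp{Threshold selection}
\eIf{$\mu(\Delta_k>\ell/T)>2^{-\ell}$ for some $\ell\in\{1,\dots,L\}$}{
Take the least such $\ell$. Set $\theta_k=(\ell-1)/T$.
}{
Record $\hat\pi_T=\pi_k$. Set $\theta_k=0$ and $T\leftarrow2T$.
}
\tcp{Lazy policy improvement}
Let $E_k=\{\Delta_k>\theta_k\}$. Set $\pi_{k+1}=\sigma_k$ on $E_k$ and $\pi_{k+1}=\pi_k$ elsewhere.

Set $\A_{k+1}(x)=\A_k(x)\cup\B(\pi_{k+1}(x))$, querying only the new pairs.
}
\end{algorithm}

Iteration $k$ makes at most $D$ queries at each state of $E_k$ and none elsewhere. We therefore define the \emph{work} spent on $\pi_k$, measured in sweeps, as
\[
1+\sum_{j<k}\mu(E_j).
\]
The $\mu$-average number of queries per state is at most $D$ times the work. This includes the queries that certify the gap of $\pi_k$. We can now state the main result.

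\begin{theorem}[convergence on general state spaces]
\label{thm:general}
For every game and every input, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] The functions $\Phi^{\pi_k}$ and the sets $\Sc^{\pi_k}$ are nondecreasing in $k$.
\item[(b)] For each $T\in\{1,2,4,\dots\}$, the checkpoint $\hat\pi_T$ is reached with work at most $7T$ and within $2^{L+2}T$ iterations. It satisfies
\begin{equation}
\label{eq:tail}
\mu\big(G^{\hat\pi_T}>\ell/T\big)\le2^{-\ell},\qquad \ell=1,\dots,L.
\end{equation}
\item[(c)] $G^{\pi_k}(x)\le\Delta_k(x)\to0$ for every $x\in\X$.
\end{enumerate}
In particular, let $\varepsilon,\delta\in(0,1)$ and $L=\lceil\log_2(1/\delta)\rceil$. Work at most $14L/\varepsilon$ yields an $\varepsilon$-GNE from all states outside a set of $\mu$-measure at most $\delta$.
\end{theorem}

\begin{proof}
Since $\A_k(x)\supseteq\B(\pi_k(x))$, Lemma~\ref{lem:plan} gives $0\le G^{\pi_k}\le\Delta_k$. The test that defines a checkpoint then gives \eqref{eq:tail}.

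Call an iteration \emph{ordinary} if it finds an index $\ell$. In that case $\ell/T<1$, because $\Delta_k\le1$. Thus $\theta_k<1$ in every iteration, and $E_k=\{\Phi^{\sigma_k}-\Phi^{\pi_k}>\theta_k\}$. Lemma~\ref{lem:switch} gives (a) and
\begin{equation}
\label{eq:gain}
\Phi^{\pi_{k+1}}-\Phi^{\pi_k}\ge\max\{0,\Delta_k-\theta_k\}.
\end{equation}

Let $F_k=\int\Phi^{\pi_k}d\mu$, a nondecreasing sequence in $[-1,2]$. Consider an ordinary iteration at a level $T'\le T$ with index $\ell$. Minimality of $\ell$ gives $\mu(E_k)\le2^{-(\ell-1)}$, which is trivial for $\ell=1$. By \eqref{eq:gain}, every state with $\Delta_k>\ell/T'$ gains at least $1/T'$. Therefore
\begin{equation}
\label{eq:charge}
F_{k+1}-F_k\ge\frac{2^{-\ell}}{T'}\ge\max\Big\{\frac{\mu(E_k)}{2T},\frac{2^{-L}}{T}\Big\}.
\end{equation}
Summing \eqref{eq:charge} shows that there are at most $3\cdot2^LT$ ordinary iterations at levels up to $T$, and that their total work is at most $6T$. The initial sweep and the $\log_2T$ earlier checkpoint iterations add at most $1+\log_2T\le T$. This proves (b).

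If the algorithm stops, (c) is immediate. Otherwise the level tends to infinity by (b). Since $\theta_k\le L/T$ at level $T$, we have $\theta_k\to0$. By \eqref{eq:gain},
\[
\Delta_k(x)\le\theta_k+\Phi^{\pi_{k+1}}(x)-\Phi^{\pi_k}(x).
\]
The right side tends to zero because $\Phi^{\pi_k}(x)$ is bounded and monotone. For the last claim, take $\ell=L$ and the least power of two $T\ge L/\varepsilon$.
\end{proof}

\begin{remark}
Bound \eqref{eq:tail} also gives a geometric rate for CIS identification. By Proposition~\ref{prop:meaning}(a), the states outside $\Sc^{\hat\pi_T}$ that some deviation can make safe have measure at most $2^{-\min\{T-1,L\}}$.
\end{remark}

We turn to finite games. Call $(r(x,u),P(\cdot|x,u))$ the \emph{outcome} of $u$ at $x$, and let $M$ bound the number of distinct outcomes at any one state. We break ties in the planning step as follows. If the library has not changed, we keep the previous $\sigma$. Otherwise we compute $\sigma_k$, and whenever $\sigma_k(x)$ has the same outcome as one of $\pi_0(x),\dots,\pi_k(x)$, we use that earlier action instead. This changes no value, so $\sigma_k$ remains optimal.

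\begin{theorem}[convergence rate in finite games]
\label{thm:finite}
Let $|\X|=N$. Run Algorithm~\ref{alg} with the above tie-breaking, with $L=\lfloor\log_2N\rfloor+2$, and with $\mu$ the average of $d$ and the uniform distribution.
\begin{enumerate}
\item[(a)] The checkpoint $\hat\pi_T$ is found with at most $14NDT$ queries, and
\[
\max_xG^{\hat\pi_T}(x)\le\frac{\log_2N+2}{T},\qquad \E_dG^{\hat\pi_T}\le\frac4T.
\]
\item[(b)] The algorithm stops at an exact GNE after at most $NMD$ queries and $N^2M$ policy updates. If the dynamics are deterministic and $r$ takes at most $R$ values, it makes at most $RN^2D$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Every state has mass at least $1/(2N)$, so $|E_k|\le2N\mu(E_k)$. The query count in (a) follows from Theorem~\ref{thm:general}(b). Since $2^{-L}<1/(2N)$, the set in \eqref{eq:tail} is empty for $\ell=L$. This gives the first bound, and it extends \eqref{eq:tail} to all $\ell\ge0$. As $d\le2\mu$,
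\[
\E_dG^{\hat\pi_T}\le\frac2T\sum_{\ell\ge0}\mu\big(G^{\hat\pi_T}>\ell/T\big)\le\frac4T.
\]

By the tie-breaking rule, the different actions that the iterates take at a state have different outcomes. At most $M$ neighborhoods are therefore queried at each state. This gives $NMD$ queries and at most $NM$ successive libraries.

If $\Delta_k\not\equiv0$, then $E_k$ is nonempty, so $\pi_{k+1}\ne\pi_k$ by \eqref{eq:gain}. While the library is fixed, so is $\sigma_k$, and each update strictly enlarges the set $\{\pi_k=\sigma_k\}$. Hence each library is used for at most $N$ updates. At termination, $G^{\pi_k}\le\Delta_k\equiv0$. Finally, $M\le RN$ for deterministic dynamics.
\end{proof}

Once $T>\log_2N+2$, Proposition~\ref{prop:meaning} shows that no deviation makes any additional state safe. The approximation then concerns only the values.

\begin{remark}
Planning makes no queries, but it is more expensive than one policy evaluation. For finite deterministic games it is still efficient. Equation \eqref{eq:safe} is solved exactly by $N$ steps of value iteration from zero: a path of $N$ steps repeats a state, and following the resulting cycle forever does not lower the truncated safety value. Equation \eqref{eq:task} is a deterministic discounted Markov decision process, which the simplex method solves in strongly polynomial time for every discount factor \cite{post}. Parts (a) and (b) thus take $\operatorname{poly}(N,D,T)$ and $\operatorname{poly}(N,D,R)$ arithmetic operations, uniformly in $\gamma$ and $\gamma_h$.
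\end{remark}

On an infinite state space, a vanishing gap does not by itself provide an exact equilibrium. For deterministic dynamics, one is obtained from two runs. Define the \emph{cluster policy} of a run by choosing at each $x$ the first joint action that equals $\pi_k(x)$ for infinitely many $k$. This policy is measurable.

\begin{proposition}
\label{prop:limit}
Let the dynamics be deterministic. Run Algorithm~\ref{alg}, and then run it again starting from its cluster policy. The cluster policy of the second run is an exact GNE.
\end{proposition}

\begin{proof}
Consider any run with cluster policy $\bar\pi$, and let $W=\lim_kV_h^{\pi_k}$. Fix $x$, and restrict $k$ to the indices with $\pi_k(x)=\bar\pi(x)$. For $u\in\B(\bar\pi(x))$,
\begin{align*}
(\T_h^uV_h^{\pi_k})(x)&\le(\T_h^uV_h^{\sigma_k})(x)\\
&\le V_h^{\sigma_k}(x)\le V_h^{\pi_k}(x)+\Delta_k(x).
\end{align*}
For $u=\bar\pi(x)$, the left side equals $V_h^{\pi_k}(x)$. The operator evaluates its argument only at $f(x,u)$, so we may pass to the limit using Theorem~\ref{thm:general}(c). It follows that $W=V_h^{\bar\pi}$ and that $W$ solves \eqref{eq:safe} for the library $\B(\bar\pi(\cdot))$.

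Now let $\pi_0$ start the second run, and put $S=\Sc^{\pi_0}$. Suppose that no state outside $S$ has been switched before iteration $k$. Then $V_h^{\pi_0}$ solves \eqref{eq:safe} for $\A_k$. Off $S$ this was just proved. On $S$ the action $\pi_0(x)$ attains the largest possible value, zero. Hence $V_h^{\sigma_k}=V_h^{\pi_k}=V_h^{\pi_0}$, and $\Delta_k=0$ off $S$. By induction this holds for all $k$.

Let $\pi^*$ be the second cluster policy. By the first paragraph, $V_h^{\pi^*}=V_h^{\pi_0}$ solves \eqref{eq:safe} for $\B(\pi^*(\cdot))$. For $x\in S$ and $f(x,u)\in S$, the displayed inequalities also hold in the second run with $\T,V$ in place of $\T_h,V_h$. The same limit shows that $V^{\pi^*}$ solves \eqref{eq:task} for that library. Lemma~\ref{lem:plan} gives $G^{\pi^*}\equiv0$.
\end{proof}

Convergence of the gap also survives continuous actions and inexact planning. In the next statement no measurability is required, and a strategy is a sequence of actions.

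\begin{proposition}
Let the dynamics be deterministic, and let $\X$ and the $\U_i$ be arbitrary nonempty sets. Use the updates of Algorithm~\ref{alg} with $\theta_k=0$ and no stopping test. Let $\sigma_k$ act in $\A_k$ and satisfy $\Phi^{\sigma_k}\ge\Phi^\tau-\eta_k$ for all $\tau$ acting in $\A_k$, where $0<\eta_k\to0$. Such policies exist, and $G^{\pi_k}(x)\to0$ for every $x$.
\end{proposition}

\begin{proof}
Let $S$ be the set of states from which some trajectory in $\A_k$ is safe. Every state of $S$ has a library action leading into $S$, and safe trajectories use only such actions. Solve \eqref{eq:safe}, and \eqref{eq:task} on this $S$, with suprema in place of maxima. As before, the solutions $W$ and $V$ bound the safety values of all library trajectories and the rewards of all safe ones.

On $S$, let $\sigma_k$ attain the supremum in \eqref{eq:task} to within $(1-\gamma)\eta_k$. Such an action attains the supremum in \eqref{eq:safe} exactly, since $W=0$ on $S$. Off $S$, let $\sigma_k$ attain the supremum in \eqref{eq:safe} to within $(1-\gamma_h)\eta_k$. Then $\sigma_k$ is safe on $S$. Contraction gives $V^{\sigma_k}\ge V-\eta_k$ on $S$ and $V_h^{\sigma_k}\ge W-\eta_k$ on $\X$, which proves existence.

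Lemma~\ref{lem:switch} holds with the same proof. Thus $\Phi^{\pi_k}$ is nondecreasing and $G^{\pi_k}\le\eta_k+\Phi^{\pi_{k+1}}-\Phi^{\pi_k}\to0$.
\end{proof}

The following example shows that a change of algorithm was needed for these results. Recall that dual policy iteration \cite{li} improves its safety policy greedily with respect to the current safety value, and copies it to the task policy outside the current CIS. We use the tie-breaking suggested there, which retains the current action whenever it is a maximizer.

\begin{proposition}
\label{prop:fail}
There is a deterministic game with countably many states and one agent on which every iterate of dual policy iteration has gap one at the initial state, and so does the pointwise limit of the iterates.
\end{proposition}

\begin{proof}
There are countdown states $y_0,y_1,\dots$, where $y_j$ moves to $y_{j-1}$ and $y_0$ is absorbing. There are also states $(b,j)$ for $1\le j\le b$. Let $h(y_0)=-1$ and $h=1$ elsewhere, and start at $(1,1)$.

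At $(b,j)$, the action \emph{exit} leads to $y_{j-1}$. The actions \emph{walk} and \emph{run} both lead to $(b,j-1)$ if $j>1$, and to $(b+1,b+1)$ if $j=1$. Running earns reward one, and all other rewards are zero. The initial policy always exits, and ties not settled by the current action go to \emph{walk}.

A trajectory that first reaches $y_0$ after $s$ steps has safety value $-\gamma_h^{s+1}$. Exiting at $(b,j)$ gives $s=j$. Moving forward gives $s=j$ if $j>1$ and the policy exits at $(b,j-1)$, and gives $s>j$ otherwise. By induction, after $k$ safety improvements the policy walks where $j\le k$ and exits where $j>k$.

Every trajectory of this policy reaches $y_0$. The CIS is therefore always empty, and the task policy equals the safety policy. Always running is safe and has $\Phi=2$, so every iterate has gap one. The limit always walks and has $\Phi=1$, so its gap is also one.
\end{proof}

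\section{Lower Bounds}

This section shows that Theorem~\ref{thm:finite} leaves little room for improvement. Each agent has $C\ge2$ actions, so $D=1+n(C-1)$. Algorithms may be randomized and may query arbitrary joint actions. We first bound the cost of solving many local search problems together.

\begin{lemma}[independent hidden paths]
\label{lem:paths}
Let $K$ be an integer with $n\le K\le C^{n/50}/D$. There is a random function $g:\U\to\{0,\dots,3K-1\}$ with exactly one point $u^*(g)$ that has no strictly better neighbor, and with the following property. Suppose that an algorithm makes at most $Q$ queries to $N'$ independent copies of $g$ and outputs $u^*$ correctly for an expected fraction at least $1/3$ of them. Then $Q\ge N'KD/2160$.
\end{lemma}

\begin{proof}
Put $m=\lfloor n/2\rfloor$ and $D'=m(C-1)$. Since $D\ge C$, the hypothesis forces $n\ge50$. Hence $D'\ge D/3$ and $720\le KD'\le C^{m/24}$.

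\emph{Construction.} Write $u=(c,z)\in\mathbb Z_C^{n-m}\times\mathbb Z_C^m$. Using a Gray code, fix distinct $c_0,\dots,c_{K-1}$ in which consecutive terms differ in one coordinate. Let $z_0=0$, and obtain $z_{j+1}$ from $z_j$ by an independent uniform choice among the $D'$ changes of one coordinate. The points
\[
w_{2j}=(c_j,z_j),\quad w_{2j+1}=(c_j,z_{j+1}),\quad 0\le j<K,
\]
form a simple path. Set $g(w_s)=n+s$. Off the path, set $g(u)=n-\operatorname{dist}(u,w_0)$, using Hamming distance. Off the path, a step toward $w_0$ increases $g$. On the path, a step forward does. Thus $u^*(g)=w_{2K-1}$.

\emph{Hitting probabilities.} Let $p_t=\max_z\Pr(z_t=z)$ for $t\ge1$, and $p_t=0$ for $t\le0$. Then $p_1=1/D'$. Fourier inversion on $\mathbb Z_C^m$ gives $p_t\le\E|\lambda|^t$, where $\lambda$ is the eigenvalue of the walk at a uniformly random character. This $\lambda$ is the average of $m$ independent variables, each equal to $1$ with probability $1/C$ and to $-1/(C-1)$ otherwise. So $\E\lambda=0$ and $\E\lambda^2=1/D'$.

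We claim that $\Pr(|\lambda|>1/2)\le2C^{-m/24}$. For $C\le16$, Hoeffding's inequality gives the bound $2e^{-m/8}$, which suffices. For $C>16$, the event requires more than $m/2$ of the variables to equal one. Its probability is then at most $2^mC^{-m/2}\le C^{-m/4}$. Splitting according to whether $|\lambda|\le1/2$, we obtain
\[
\sum_{t=1}^Kp_t\le\frac1{D'}+2\E\lambda^2+2KC^{-m/24}\le\frac5{D'}.
\]

For $0\le j<K$, call the points $w_s$ with $s>2j$ \emph{$j$-future points}. Define $a_j(c_l,z)=p_{l-j}+p_{l+1-j}$, and let $a_j=0$ at points whose first component is not among the $c_l$. Given $z_0,\dots,z_j$, a fixed point $u$ is a $j$-future point with probability at most $a_j(u)$. Moreover,
\begin{equation}
\label{eq:weights}
\sum_{j=0}^{K-1}a_j(u)\le\frac{10}{D'}\quad\text{for every }u.
\end{equation}

\emph{Counting queries.} Enforce the budget $Q$ on all inputs, and let the algorithm finish by querying its $N'$ outputs. Let $q_x$ be the probability that its output for copy $x$ is correct. Fix $x$ and $j$. Condition on the algorithm's random bits, on the other copies, and on $z_0,\dots,z_j$ in copy $x$.

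Consider the hypothetical run in which the path of copy $x$ is cut off after $w_{2j}$, with all other points given their off-path values. This run is determined by the conditioning. List its queries to copy $x$, and take the longest prefix of total $a_j$-weight at most $1/6$. With probability at least $5/6$, this prefix contains no $j$-future point.

In that event, the real and hypothetical runs agree up to and including the choice of the next query to copy $x$, if there is one. If the real run also queries $u^*$, which is a $j$-future point, then this next query exists. The real queries to copy $x$ then have total $a_j$-weight above $1/6$. Their expected total $a_j$-weight is therefore at least $(q_x-1/6)/6$.

Sum over $x$ and $j$. Using \eqref{eq:weights} and $\sum_xq_x\ge N'/3$, we get
\[
\frac{10(Q+N')}{D'}\ge\frac{KN'}{36}.
\]
Since $KD'\ge720$, it follows that $Q\ge N'KD'/720\ge N'KD/2160$.
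\end{proof}

\begin{theorem}[query lower bounds]
\label{thm:lower}
Fix any $\gamma,\gamma_h\in(0,1)$. Consider deterministic games with $N\ge2$ states and uniform $d$, and algorithms that succeed with probability at least $2/3$ on each game. The following worst-case bounds hold with absolute constants.
\begin{enumerate}
\item[(a)] If $6n\le1/\varepsilon\le C^{n/50}/D$, finding a policy with $\E_dG^\pi\le\varepsilon$ requires $\Omega(ND/\varepsilon)$ queries. So does finding an $\varepsilon$-GNE from every state.
\item[(b)] If $18n\le RN\le C^{n/50}/D$, finding an exact GNE in games with at most $R$ reward values requires $\Omega(RN^2D)$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $K=\lfloor1/(6\varepsilon)\rfloor$. Make every state absorbing and let $h\equiv1$. Set $r(x,u)=g^x(u)/(3K)$, where the $g^x$ are independent copies of $g$. If $\pi(x)\ne u^*(g^x)$, then $G^\pi(x)\ge1/(3K)\ge2\varepsilon$. A successful output is thus correct at half of the states or more, so the expected correct fraction is at least $1/3$. Apply Lemma~\ref{lem:paths} with $N'=N$.

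(b) Use $b=\lfloor N/2\rfloor$ countdown states $y_0,\dots,y_{b-1}$, where $y_j$ moves to $y_{j-1}$ and $y_0$ is absorbing. At each of the other $N'=\lceil N/2\rceil$ states, the joint action selects a reward and a countdown state.

If $R=1$, let $r\equiv0$, $h(y_0)=-1$, and $h=1$ elsewhere. Moving to $y_j$ has two-fold value $-\gamma_h^{j+2}$, which gives $b$ distinct values.

If $R\ge2$, let $h\equiv1$. Give reward one at $y_0$ and zero at the other countdown states. Moving to $y_j$ with reward $\rho$ has two-fold value $1+(1-\gamma)\rho+\gamma^{j+1}$. Choose $R-1$ rewards $\rho\in[0,1]$, including zero, so that these $(R-1)b$ numbers are distinct. This is possible because each new reward must avoid only finitely many values.

In both cases at least $RN/6$ outcomes have distinct two-fold values. Let $K=\lfloor RN/18\rfloor$, and label $3K$ of these outcomes by $0,\dots,3K-1$ in increasing order of value. Assign to $(x,u)$ the outcome labeled $g^x(u)$. An exact GNE must choose $u^*(g^x)$ at each of the $N'$ states, so Lemma~\ref{lem:paths} applies.
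\end{proof}

\begin{remark}
The case $R=1$ is the auxiliary safety game of \cite[Theorem 1]{li}. In the stated range, its query complexity is therefore $\Theta(nCN^2)$.
\end{remark}

\section{Conclusion}

We strengthened the convergence guarantee for state-wise-constrained cooperative Markov games by replacing dual policy iteration with a lazy scheme. Its equilibrium gap vanishes on general state spaces, and its query bounds do not depend on the discount factors. In the ranges of Theorem~\ref{thm:lower}, the query complexity is $\Theta(nCN/\varepsilon)$ for mean gap $\varepsilon$, and $\Theta(nCRN^2)$ for an exact GNE of a deterministic game. For gap $\varepsilon$ at every state, a factor $\log N$ separates our bounds, and we do not know whether it is necessary. The results concern equilibria computed from exact model queries. They do not assert team optimality or cover learning with function approximation.

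\end{document}
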